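\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[top=2.2cm,bottom=2.2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assume}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sp}{\mathbb{S}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\begin{document}

\title{\bf A sharp sample-size threshold for predicting multiple binary responses of new units}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reduced-rank classification of $q$ binary responses, recorded on $n$ units with $p$ shared covariates, comes with error bounds of order $r(p+q)/(nq)$, where $r$ is the rank. These bounds count the $nq$ responses as separate observations. We ask whether the same gain is available when predicting a new unit. For noiseless responses, log-concave covariates and a random coefficient matrix of fixed rank $r\geq2$, the answer changes at $n=rp/(r-1)$. Below this threshold, the error of every method stays bounded away from zero, however many responses are recorded. Above it, every rank-$r$ matrix that fits the sample has error $O(1/q+\log n/n)$. When $n$ is proportional to $p$, this rate is optimal up to the logarithm. A hinge-loss pseudo-posterior attains it without knowing the rank. The threshold is reached in polynomial time and persists under missing and flipped responses. Gaussian noise added before taking signs lowers it to $n=p$.
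\end{abstract}

\paragraph*{Keywords:} binary responses, low-rank predictors, phase transition, pseudo-posterior, missing data.

\section{Introduction}

Reduced-rank regression links $q$ responses to $p$ covariates through a coefficient matrix of small rank $r$ \cite{anderson,izenman}. For binary responses, the estimation of this matrix in logistic models was studied in \cite{luo,park}. Mai \cite{mai} turned to the misclassification error. That paper introduced a pseudo-posterior built from the hinge loss and a spectral scaled Student prior. For noiseless responses on $n$ units, it stated an error bound of order $r(p+q)/(nq)$, up to a logarithm.

When $n$ is proportional to $p$, this rate tends to zero as $n$ and $q$ grow, although a single response cannot be predicted consistently in that regime \cite{long,barbier}. The proof in \cite{mai}, however, treats the $nq$ responses as independent observations. It does not cover a new unit, whose $q$ responses are all functions of one random covariate vector. Yet this is the error measured by the held-out experiment on real data in the same paper. The distinction matters: if $r=1$, all responses agree up to sign, and $q$ of them are worth no more than one. So how many units are needed before additional responses can drive the error on new units to zero?

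We know of no earlier answer. Fitting each response separately gives an error of order $p/n$ \cite{balcan}. The Rademacher bounds for low-rank multi-label learning in \cite{yu,xu} do concern new units, but they control surrogate losses through the singular values of the predictor, and they do not give consistency in our model when $n/p$ is bounded. In multi-task learning the cost of finding the shared subspace does decrease with the number of tasks \cite{maurer,aliakbarpour}, and sharp rates for classification were recently obtained in \cite{cai}. In those works each task has its own independent sample, so more tasks also bring more covariate vectors.

In this paper we show that the answer is
\[
n_*=\frac{r}{r-1}\,p .
\]
The value comes from a count of equations. The responses of a unit depend on $r$ linear scores of its covariates. As $q$ grows they reveal the direction of the score vector, but never its length. Each unit therefore supplies $r-1$ equations for $rp$ unknowns. We prove that every method fails below $n_*$. Above $n_*$, we bound the error on new units by a constant times the training error plus $1/q+\log n/n$, uniformly over matrices of rank $r$. We deduce that the pseudo-posterior of \cite{mai}, suitably tuned, attains this rate on new units.

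The count itself is familiar when directions are observed directly, in known coordinates. It underlies the direct linear transform in computer vision \cite{hartley} and phase-only sensing \cite{feuillen}, for which sharp transitions under Gaussian designs are proved in \cite{chen}. Here the directions are seen only through $q$ unknown hyperplanes. A competing predictor can move those hyperplanes as well as the scores, and the main work is to show that this freedom does not shift the threshold.

Section \ref{sc_problem} describes the problem and gives the main results, including those for incomplete responses. Section \ref{sc_comp} treats computation and the effect of noise. Section \ref{sc_discussion} concludes, and the proofs are in Appendix \ref{sc_proofs}.

\section{Problem and method}\label{sc_problem}

\subsection{Problem statement}

We observe $X\in\R^{n\times p}$, with rows $x_1^\top,\dots,x_n^\top$, and $Y=\sign(XM^*)\in\{-1,1\}^{n\times q}$. The columns of a matrix $M\in\R^{p\times q}$ are written $m_1,\dots,m_q$. Its risk on a new unit $x$ and its training error are
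\[
R(M)=\frac1q\sum_{j=1}^q\PP_x\big(\sign(x^\top m_j^*)\,x^\top m_j\leq0\big),
\qquad
R_n(M)=\frac1{nq}\sum_{i,j}\mathbf 1\{Y_{ij}\,x_i^\top m_j\leq0\}.
\]
A zero score thus counts as a mistake. For a general predictor $f:\R^p\to\{-1,1\}^q$, the risk $R(f)$ is the average over $j$ of $\PP_x(f_j(x)\neq\sign(x^\top m_j^*))$.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\Sp$ for the unit sphere of $\R^r$. The following assumption is in force throughout.

\begin{assume}\label{as_design}
The vectors $x,x_1,\dots,x_n$ are i.i.d., independent of $M^*$, and log-concave with mean zero and identity covariance.
\end{assume}

\begin{assume}\label{as_loadings}
We have $M^*=AB^\top$, where $A\in\R^{p\times r}$ is fixed and has orthonormal columns. The rows $b_1,\dots,b_q$ of $B$ are i.i.d., and $b_j/|b_j|$ has a density between $1/\kappa$ and $\kappa$ with respect to the uniform law on $\Sp$.
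\end{assume}

The main example is the \emph{Gaussian factor model}. Here $M^*=AB^\top$, the entries of $A$ are $\mathcal N(0,1/p)$, those of $B$ are $\mathcal N(0,1)$, and all are independent. Up to an irrelevant scale, this is how the coefficient matrix of exact rank two is simulated in \cite{mai}. With probability tending to one as $p\to\infty$, the singular values of $A$ lie in $[1/2,2]$. Conditionally on such an $A$, its polar decomposition shows that Assumption \ref{as_loadings} holds with $\kappa=4^r$.

We fix $r\geq2$, $\kappa\geq1$ and $\delta,\epsilon\in(0,1)$. The positive constants $c,C$, and the meaning of ``large enough'', depend only on these and on any other parameter declared fixed in a statement. They never depend on $n$, $p$, $q$ or the law of $x$. We put
\[
n_*=\frac{rp}{r-1},\qquad \Delta=\frac1q+\frac{\log n}{n},\qquad N=nq .
\]

\subsection{Estimation procedure}

The pseudo-posterior of \cite{mai} is
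\[
\widehat\rho_\lambda(dM)\propto\exp[-\lambda R_n^h(M)]\,\pi(dM),
\qquad
R_n^h(M)=\frac1{nq}\sum_{i,j}(1-Y_{ij}\,x_i^\top m_j)_+ .
\]
Its prior is the spectral scaled Student law \cite{dalalyan}, with density proportional to $\det(\tau^2I_p+MM^\top)^{-(p+q+2)/2}$. We use
\begin{equation}\label{eq_tuning}
\lambda=N\log N,\qquad \tau=\exp(-\log^2N).
\end{equation}
Compared with \cite{mai}, $\lambda$ is larger by a logarithmic factor and $\tau$ is smaller. Neither depends on the rank.

\subsection{Theoretical results}

Our first result transfers accuracy on the sample to new units.

\begin{theorem}\label{th_upper}
Suppose that Assumption \ref{as_loadings} holds, that $n\geq(1+\delta)n_*$ and that $p$ is large enough. Then, for any $q\geq1$, with probability at least $1-\epsilon$,
\[
R(M)\leq C\Big(R_n(M)+\frac1q+\frac{\log n}n\Big)
\qquad\text{for all $M$ of rank at most $r$.}
\]
\end{theorem}

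The next theorem shows that $n_*$ cannot be lowered and that the rate is essentially optimal.

\begin{theorem}\label{th_lower}
In the Gaussian factor model, let $\widehat f$ be any predictor, possibly randomized, computed from $(X,Y)$.
\begin{itemize}
\item[(a)] There is $c=c(r,\delta)>0$ such that, if $n\leq(1-\delta)n_*$, then $\PP(R(\widehat f)\leq c)\to0$ as $p,q\to\infty$, uniformly in $\widehat f$. This remains true if $\widehat f$ may also use $B$.
\item[(b)] Fix $\alpha\geq1$. If $p\leq n\leq\alpha p$ and $p,q$ are large enough, then $R(\widehat f)\geq c\,(p+q)/(nq)$ with probability at least $1/2$.
\end{itemize}
\end{theorem}

\begin{remark}
Let $p,q\to\infty$, at any relative speed, with $n/p\to\alpha<\infty$. Consistent prediction is impossible if $\alpha<r/(r-1)$ and possible if $\alpha>r/(r-1)$. In the second case the optimal error has exact order $(p+q)/(nq)$ when $q\leq n/\log n$, and this order up to a factor $\log n$ otherwise. So the rate in \cite{mai} is the right one for new units above the threshold, and it is unattainable below.
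\end{remark}

A draw from $\widehat\rho_\lambda$ has full rank, so Theorem \ref{th_upper} does not apply to it directly. We show that it is nevertheless very close to a rank-$r$ matrix, which gives the following bound.

\begin{theorem}\label{th_gibbs}
In the Gaussian factor model, let $n\geq(1+\delta)n_*$ and let $p$ be large enough. With the tuning \eqref{eq_tuning}, with probability at least $1-\epsilon$,
\[
\int R\,d\widehat\rho_\lambda\leq C\Big(\frac1q+\frac{\log n}n\Big).
\]
\end{theorem}

\subsection{Dealing with incomplete responses}

Suppose now that we see $X$ and only $m\leq nq$ responses, at independent uniform positions $\mathcal O_1,\dots,\mathcal O_m$. Each observed response is flipped independently with a fixed probability $\xi\in[0,1/2)$. The hinge risk is averaged over the $m$ observations, while $R$ and $R_n$ still refer to the complete, unflipped signs. Put $\Delta_m=\Delta+(p+q)\log N/m$.

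\begin{theorem}\label{th_missing}
Let $n\geq(1+\delta)n_*$ and let $p$ be large enough. Each of the following holds with probability at least $1-\epsilon$.
\begin{itemize}
\item[(a)] Under Assumption \ref{as_loadings}, every minimizer $\widehat M$ of the number of observed mistakes over matrices of rank at most $r$ satisfies $R(\widehat M)\leq C\Delta_m$.
\item[(b)] In the Gaussian factor model with $\xi=0$, the pseudo-posterior with $\lambda=m\log N$ and $\tau$ as in \eqref{eq_tuning} satisfies $\int R\,d\widehat\rho_\lambda\leq C\Delta_m$.
\end{itemize}
\end{theorem}

\begin{remark}
These data can be simulated from $(X,Y)$, so Theorem \ref{th_lower}(a) still applies. The threshold therefore stays at $n_*$ whenever $m/((p+q)\log N)\to\infty$. If $n$, $p$ and $q$ are comparable, slightly more than $\log n$ responses per unit are enough.
\end{remark}

\section{Computation and the effect of noise}\label{sc_comp}

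\subsection{Implementation}

For known $r$, the following procedure reaches the threshold without sampling or rank-constrained optimization.
\begin{enumerate}
\item Form $G=\sin\big(\frac{\pi}{2q}YY^\top\big)$, with the sine taken entrywise. Use its eigendecomposition to find $\widehat U\in\R^{n\times r}$ minimizing $\|G-\widehat U\widehat U^\top\|_F$. Let $\widehat u_i$ be the rows of $\widehat U$, and put $\bar u_i=\widehat u_i/|\widehat u_i|$ (any unit vector if $\widehat u_i=0$).
\item Let $(\widehat H,\widehat t)$ minimize $\sum_i|H^\top x_i-t_i\bar u_i|$ over $H\in\R^{p\times r}$ and $t_1,\dots,t_n\geq1$.
\item For each $j$, choose $\widehat b_j\in\R^r$ minimizing $\#\{i:Y_{ij}\,x_i^\top\widehat H\widehat b_j\leq0\}$. Return the matrix $\widehat M$ with columns $\widehat H\widehat b_j$.
\end{enumerate}
Step 2 is a convex program, modelled on the direct linear transform. Step 3 takes $n^{O(r)}$ operations per response.

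\begin{proposition}\label{pr_poly}
In the Gaussian factor model, let $n\geq(1+\delta)n_*$ and let $p$ be large enough. With probability at least $1-\epsilon$, we have $R(\widehat M)\leq C(q^{-1/3}+\log n/n)$.
\end{proposition}

\subsection{Noise before thresholding}

Noise of the same order as the scores makes their length visible. Each unit then supplies $r$ equations instead of $r-1$.

\begin{proposition}\label{pr_noise}
Consider the Gaussian factor model with $x\sim\mathcal N(0,I_p)$. Suppose that we observe $Y=\sign(XM^*+\nu E)$, where $\nu>0$ is fixed and $E$ is an independent standard Gaussian matrix. Keep the definition of $R$, and let $p,q\to\infty$. If $n\geq(1+\delta)p$, a polynomial-time estimator satisfies $R(\widehat M)\to0$ in probability. If $n\leq(1-\delta)p$, no predictor does.
\end{proposition}

\begin{remark}
Noise is known to make magnitudes identifiable from one-bit data \cite{davenport,knudson}. Here it is needed even though the target involves no magnitudes. For $1<\lim n/p<r/(r-1)$, the noiseless signs of a new unit can be predicted consistently from noisy responses, but not from noiseless ones.
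\end{remark}

\section{Discussion and conclusion}\label{sc_discussion}

Additional binary responses can drive the error on new units to zero once the number of units exceeds $rp/(r-1)$, and not before. This value is the same for all isotropic log-concave designs. The larger simulation in \cite{mai}, with $n=100$, $p=50$ and $r=2$, happens to lie exactly on it.

Several points remain open. We keep $r$ and $\delta$ fixed, so the window around $n_*$ is not described. We do not know whether the logarithm in $\Delta$ is needed, and we do not claim that the term $1/q$ is optimal when $n/p\to\infty$. Theorem \ref{th_gibbs} does not cover the original tuning of \cite{mai} or the mixing time of its Langevin sampler. Finally, our guarantee for the polynomial-time procedure has the optimal threshold but not the optimal rate.

\appendix
\section{Proofs}\label{sc_proofs}

We write $z_i=A^\top x_i$ and $u_i=z_i/|z_i|$, and $\angle$ for the angle between two vectors. We first collect some known facts.

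\begin{lemma}\label{le_facts}
\begin{itemize}
\item[(i)] (\cite{lovasz,kim}) If $V\in\R^{p\times k}$ has orthonormal columns and $k\leq2r$, the density of $V^\top x$ at $y$ is at most $Ce^{-c|y|}$, and it is at least $c$ when $|y|\leq1/9$. Taking $k=2$ gives, for nonzero $v,v'\in\R^p$,
\begin{equation}\label{eq_angle}
c\,\angle(v,v')\leq\PP\big(\sign(x^\top v)\neq\sign(x^\top v')\big)\leq C\,\angle(v,v').
\end{equation}
\item[(ii)] (\cite{adamczak}) If $n\geq p$, then $\|X\|\leq C\sqrt n$ with probability at least $1-2e^{-c\sqrt p}$.
\item[(iii)] (\cite[Section 5]{boucheron}) Let $P_k$ be the empirical law of $k$ i.i.d.\ draws from $P$. Over a class of sets of bounded VC dimension, with probability at least $1-\epsilon$, we have uniformly $P\leq2P_k+C\log(2k)/k$ and $P_k\leq2P+C\log(2k)/k$.
\item[(iv)] (\cite{warren,pollack}) A list of $k$ polynomials of bounded degree in $d$ variables takes at most $(C(1+k/d))^d$ sign patterns in $\{-1,0,1\}^k$. Also, $k$ hyperplanes through the origin cut $\R^r$ into at most $Ck^{r-1}$ open cells.
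\end{itemize}
\end{lemma}

\subsection{Proof for Theorem \ref{th_upper}}

We may take $|b_j|=1$. Put $\gamma=\delta/16$. By Lemma \ref{le_facts}(i)--(iii), there are a constant $T\geq1$ and an event $\mathcal E_0$, of probability at least $1-\epsilon/5$, on which $\|X\|\leq C\sqrt n$ and
\begin{equation}\label{eq_regular}
\#\{i:|V^\top x_i|>T\|V\|\}\leq\gamma n,
\qquad
\#\{i:|v^\top z_i|<1/T\}\leq\gamma n
\end{equation}
for all $V\in\R^{p\times r}$ and $v\in\Sp$. The first bound follows from $\sum_i|V^\top x_i|^2\leq r\|V\|^2\|X\|^2$, and the second from the VC inequality for slabs.

As $p\geq2r$, every $r$-dimensional subspace of $\R^p$ has an orthonormal basis of the form
\begin{equation}\label{eq_frame}
\widehat A=AO\diag\Big(\sqrt{1-s_k^2}\Big)+A'\diag(s_k),\qquad 1\geq s_1\geq\dots\geq s_r\geq0,
\end{equation}
where $O$ is orthogonal and $[A,A']$ has $2r$ orthonormal columns. The $s_k$ are the sines of the principal angles with the span of $A$. We call such an $\widehat A$ a \emph{frame}.

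The threshold comes from the next lemma. It says that $\widehat A$ is close to $A$ if the pairs of true and fitted directions mostly lie near a set of dimension $r-1$.

\begin{lemma}\label{le_key}
Let $n\geq(1+\delta)n_*$, fix $K\geq1$, and let $1\leq L\leq n$. Let $\mathcal F$ be a nonrandom family of at most $e^{Kn}$ subsets of $\Sp\times\Sp$, each with at most $KL^{r-1}$ elements. Outside an event of probability at most $e^{-n}$, the following holds on $\mathcal E_0$. Suppose that $\widehat A$ is a frame, that $F\in\mathcal F$, and that at least $(1-2\gamma)n$ indices $i$ admit a pair $(u,v)\in F$ with
\[
\angle(z_i,u)\leq K/L,\qquad \widehat A^\top x_i\neq0,\qquad\angle(\widehat A^\top x_i,v)\leq K/L .
\]
Then $s_1\leq C/L$, where $C$ may depend on $K$.
\end{lemma}

\begin{proof}
Put $\eta=1/L$ and $K'=2KT$. We may assume $K'\eta\leq1/(8T)$, since otherwise the conclusion is trivial.

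\emph{A net of frames.} The \emph{type} of a frame is the vector $t$ with $t_k\in\{\eta,2\eta,4\eta,\dots\}$ and $t_k\leq\max(s_k,\eta)<2t_k$. There are at most $(1+\log_2n)^r$ types. Fix one and set
\[
\Lambda=\prod_{k=1}^{r-1}\frac{t_k}{\eta}.
\]
The $k$th column of a frame of this type is the sum of a vector in the unit ball of the span of $A$ and a vector of norm at most $2t_k$. These frames therefore have an $\eta$-net in operator norm, consisting of frames of the same type, of cardinality at most
\begin{equation}\label{eq_net}
(C/\eta)^{r^2}\prod_{k=1}^r(Ct_k/\eta)^p\leq C^n\Lambda^{rp/(r-1)}=C^n\Lambda^{n_*}.
\end{equation}
Here we used $t_r/\eta\leq\Lambda^{1/(r-1)}$.

\emph{One unit.} Fix a net point $A_0$ with parameters $O,A',s$ as in \eqref{eq_frame}. Put $\zeta=O^\top A^\top x$, $w=A'^\top x$ and $y=A_0^\top x$, so that $y_k=\sqrt{1-s_k^2}\,\zeta_k+s_kw_k$. Let $E(u,v)$ be the set of $x$ for which
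\[
|\zeta|\leq T,\quad|w|\leq T,\quad|\zeta_r|\geq1/T,\quad
\dist(O\zeta,\R u)\leq K'\eta,\quad\dist(y,\R v)\leq K'\eta .
\]
We claim that
\begin{equation}\label{eq_small}
\PP(x\in E(u,v))\leq C\eta^{r-1}/\Lambda .
\end{equation}
The pair $(\zeta,w)$ has a bounded density, and the admissible $\zeta$ form a set of volume at most $C\eta^{r-1}$. It suffices to show that, for each such $\zeta$, the admissible $w$ have volume at most $C/\Lambda$. Note that $|y|\leq2T$.

If $s_r\geq1/(4T^2)$, the affine map $w\mapsto y$ has determinant at least $c$, and $y$ lies in a tube of volume $C\eta^{r-1}\leq C/\Lambda$.

If $s_r<1/(4T^2)$, then $|y_r|\geq1/(2T)-s_rT\geq1/(4T)$. Write $y=av+e$ with $|a|\leq2T$ and $|e|\leq K'\eta$. Then $|v_r|\geq1/(16T^2)$, and hence $|y_k-y_rv_k/v_r|\leq C\eta$ for all $k$. Once $w_r$, and with it $y_r$, is fixed, each $w_k$ with $k<r$ is confined to an interval of length $\min(2T,C\eta/s_k)\leq C\eta/t_k$. This proves \eqref{eq_small}.

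It follows that $E_F=\bigcup_{(u,v)\in F}E(u,v)$ has probability at most $C/\Lambda$.

\emph{All units.} Let $\widehat A$ have type $t$ and satisfy the hypothesis, and take a net point $A_0$ with $\|\widehat A-A_0\|\leq\eta$. On $\mathcal E_0$, by \eqref{eq_regular}, all but $5\gamma n$ indices satisfy
\[
|\zeta_i|\leq T,\quad|w_i|\leq T,\quad|\zeta_{ir}|\geq1/T,\quad|\widehat A^\top x_i|\leq T,\quad|(\widehat A-A_0)^\top x_i|\leq T\eta .
\]
So at least $(1-7\gamma)n$ of the $x_i$ belong to $E_F$. By \eqref{eq_net} and independence, the probability that this happens for some net point and some $F$ is at most
\[
e^{Kn}\cdot C^n\Lambda^{n_*}\cdot2^n(C/\Lambda)^{(1-7\gamma)n}\leq C^n\Lambda^{-\gamma n},
\]
because $n_*\leq(1-\delta/2)n=(1-8\gamma)n$. For a large constant $\Lambda_0$, the sum over all types with $\Lambda\geq\Lambda_0$ is at most $e^{-n}$. For the other types, $s_1<2t_1\leq2\eta\Lambda_0$.
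\end{proof}

We now construct the family $\mathcal F$ from a block of $L$ responses. The \emph{cell} of $z\in\R^r$ is the set of $z'$ with $(b_j^\top z)(b_j^\top z')>0$ for all $j$ in the block. The count in part (b) follows the counting of order types in \cite{goodman}.

\begin{lemma}\label{le_cells}
\begin{itemize}
\item[(a)] For fixed $u\in\Sp$ and $t\in(0,1]$, the probability over $b_1,\dots,b_L$ that the cell of $u$ contains a vector at angle more than $t$ from $u$ is at most $Ce^{-cLt}$.
\item[(b)] Given $b_1,\dots,b_L$, there is a family $\mathcal F$ of at most $e^{CL\log(2L)}$ subsets of $\Sp\times\Sp$, each of size at most $CL^{r-1}$, with the following property. For any nonzero $\widehat b_1,\dots,\widehat b_L\in\R^r$ there is $F\in\mathcal F$ such that, whenever $(b_j^\top z)(\widehat b_j^\top y)>0$ for all $j\leq L$, some $(u,v)\in F$ has $u$ in the cell of $z$ and $\angle(y,v)\leq C/L$.
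\end{itemize}
\end{lemma}

\begin{proof}
(a) By convexity, such a cell contains $u\cos t+v\sin t$ for some unit vector $v\perp u$. Let $v_0$ be the point closest to $v$ in a fixed $1/4$-net of the unit sphere of $u^\perp$. Any $b_j$ with $0<b_j^\top u<t/4$ and $b_j^\top v_0\leq-1/2$ would separate $u$ from $u\cos t+v\sin t$. For fixed $v_0$, each $b_j$ has this property with probability at least $ct$. A union bound over the net gives the claim.

(b) Consider the grid of hyperplanes $y_k=(l/L)y_{k'}$, for $k\neq k'$ and integers $|l|\leq L$. On an open cell $Q$ of this grid, the index $k'$ and the sign of the coordinate of largest modulus are constant, and each ratio $y_k/y_{k'}$ varies by at most $1/L$. So the closure of $Q$ has angular diameter at most $C/L$.

Choose a unit vector $v_Q$ in each $Q$. Choose a unit vector $u_\sigma$ in each nonempty set $\{z:\sigma_jb_j^\top z>0\text{ for all }j\}$, where $\sigma\in\{-1,1\}^L$. Let $F$ consist of the pairs $(u_\sigma,v_Q)$ for which
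\begin{equation}\label{eq_overlay}
\{y\in Q:\sigma_j\widehat b_j^\top y>0\text{ for all }j\}\neq\emptyset .
\end{equation}
This $F$ has the required property, because every $y$ lies in the closure of some $Q$ and the inequalities are strict.

The sets in \eqref{eq_overlay} are distinct cells of one arrangement of at most $CL$ hyperplanes, so $F$ has at most $CL^{r-1}$ elements. The normals of this arrangement span $\R^r$. The sign vectors of its cells are therefore determined by the signs of the $r\times r$ determinants of the normals \cite[Chapter 3]{bjorner}. These are at most $(CL)^r$ polynomials of degree at most $r$ in the $rL$ coordinates of the $\widehat b_j$. Lemma \ref{le_facts}(iv) now bounds the number of different sets $F$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th_upper}]
Any $M$ of rank at most $r$ has columns $m_j=\widehat A\widehat b_j$ for some frame $\widehat A$.

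\emph{Step 1: the subspace.} We show that, simultaneously for all such $M$,
\begin{equation}\label{eq_subspace}
s_1\leq C(R_n(M)+\Delta).
\end{equation}
Let $K$ be a large constant. For each power of two $L$ with $K\leq L\leq\min(q,n/\log n)$, form $J_L=\lfloor q/L\rfloor$ disjoint blocks of $L$ responses. Call a block \emph{coarse} if, for more than $\gamma n$ indices $i$, the cell of $z_i$ contains a vector at angle more than $K/L$ from $z_i$.

Given $X$, the blocks of size $L$ are independent. By Lemma \ref{le_cells}(a) and Markov's inequality, each is coarse with probability at most $\beta=Ce^{-cK}/\gamma$. The probability that at least a quarter of them are coarse is thus at most $(2\beta^{1/4})^{J_L}$. The $J_L$ are distinct positive integers, so the sum over $L$ is at most $\epsilon/5$ for $K$ large.

Since $L\log(2L)\leq2n$, for $K$ large the family that Lemma \ref{le_cells}(b) attaches to a block meets the requirements of Lemma \ref{le_key}. Apply that lemma conditionally on $B$, and call the block \emph{exceptional} if its event of probability at most $e^{-n}$ occurs. By Markov's inequality, the probability that at least a quarter of the blocks are exceptional for some $L$ is at most $4e^{-n}(1+\log_2n)\leq\epsilon/5$.

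We work on $\mathcal E_0$ and outside these two events. For every $L$, at least $J_L/2\geq q/(4L)$ blocks are then neither coarse nor exceptional. If $R_n(M)\leq\gamma/(4L)$, one of them contains at most $\gamma n$ mistakes of $M$. In that block, at least $(1-2\gamma)n$ units have no mistake and have their cell within angle $K/L$ of $z_i$. Lemmas \ref{le_cells}(b) and \ref{le_key} give $s_1\leq C/L$. The largest available $L$ yields \eqref{eq_subspace}. If no $L$ is available, then $R_n(M)+\Delta\geq c$ and \eqref{eq_subspace} is trivial.

\emph{Step 2: the columns.} A zero column contributes equally to $R$ and $R_n$. We consider only the other columns and rescale them to unit length. Put
\[
D=\widehat A-AO,\qquad\beta_j=O\widehat b_j\in\Sp,\qquad e_i=|D^\top x_i| .
\]
Then $\|D\|\leq2s_1$ and $m_j=A\beta_j+D\widehat b_j$, so
\begin{equation}\label{eq_split}
\angle(m_j,m_j^*)\leq\angle(\beta_j,b_j)+Cs_1 .
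\end{equation}
For $b,b'\in\Sp$, let $W(b,b')=\{z:|z|\geq1/18,\ b^\top z>0,\ (b+b')^\top z\leq0\}$. This is a wedge of opening at least $\angle(b,b')/2$ with a small ball removed. By Lemma \ref{le_facts}(i) and (iii), with probability at least $1-\epsilon/5$, for all $b,b'$,
\begin{equation}\label{eq_wedge}
\angle(b,b')\leq\frac Cn\Big(\#\{i:z_i\in W(b,b')\}+\log n\Big).
\end{equation}
If $z_i\in W(b_j,\beta_j)$, then $Y_{ij}=1$ and $x_i^\top m_j\leq-b_j^\top z_i+e_i$. Hence either $(i,j)$ is a mistake of $M$, or $|b_j^\top u_i|\leq18e_i$.

To count pairs of the second kind, let $S_i(t)=\#\{j:|b_j^\top u_i|\leq t\}$ and $H_i=\sup_{t\geq0}S_i(t)/(1+qt)$. Given $X$, the variable $S_i(t)$ is binomial, with mean and variance at most $Cqt$. Since $H_i\leq2\sup_{l\geq0}2^{-l}S_i(2^l/q)$, we get $\E H_i^2\leq C+C\sum_{l\geq0}4^{-l}2^l\leq C$. So $\sum_iH_i^2\leq Cn$ with probability at least $1-\epsilon/5$. The number of pairs of the second kind is then at most
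\[
\sum_iH_i(1+18qe_i)\leq Cn+Cq\sqrt n\,\|XD\|_F\leq Cn(1+qs_1).
\]
Averaging \eqref{eq_split} and \eqref{eq_wedge} over $j$ and using \eqref{eq_angle}, we obtain $R(M)\leq C(R_n(M)+s_1+\Delta)$. Together with \eqref{eq_subspace}, this proves the theorem.
\end{proof}

\subsection{Proof for Theorem \ref{th_lower}}

By conditioning on its internal randomness, we may take $\widehat f$ deterministic. Let $\mu$ be the law of $A$, whose density is proportional to $\exp(-p\|A\|_F^2/2)$. Put $\bar b_j=b_j/|b_j|$. With probability tending to one,
\begin{equation}\label{eq_typical}
\text{the singular values of $A$ lie in }[1/2,2],\qquad\frac1q\sum_j\bar b_j\bar b_j^\top\succeq\frac{I_r}{2r}.
\end{equation}
Balls are taken in Frobenius norm. We shall use the volume bound: a $\mathcal N(0,I_d/p)$ vector falls in a given ball of radius $\rho$ with probability at most $(C\rho\sqrt{p/d})^d$.

\begin{lemma}\label{le_success}
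Fix $B$ as in \eqref{eq_typical}, a predictor $f$ and $\rho\in(0,1)$. Let $\mathcal A_\rho(f)$ be the set of matrices $A'$ with singular values in $[1/2,2]$ such that $f$ has risk at most $\rho$ when $M^*=A'B^\top$. Then $\mathcal A_\rho(f)$ is covered by $(C/\rho)^{r^2}$ balls of radius $C\rho$.
\end{lemma}

\begin{proof}
Fix $A_0$ in this set, and let $\Pi$ project onto the orthogonal complement of its span. For any other $A'$ in the set, \eqref{eq_angle} and the triangle inequality give $q^{-1}\sum_j\angle(A'b_j,A_0b_j)\leq C\rho$. Moreover $|\Pi A'\bar b_j|\leq2\angle(A'b_j,A_0b_j)$. By \eqref{eq_typical}, any nonzero $V\in\R^{p\times r}$ satisfies
\[
\frac1q\sum_j|V\bar b_j|\geq\frac1{q\|V\|_F}\sum_j|V\bar b_j|^2\geq\frac{\|V\|_F}{2r}.
\]
Thus $\|\Pi A'\|_F\leq C\rho$. The remaining part $(I-\Pi)A'$ lies in a bounded subset of a space of dimension $r^2$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th_lower}(a)]
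Given $(X,B,Y)$, the law of $A$ is $\mu$ conditioned on the open convex cone
\[
\mathcal K=\{A':Y_{ij}\,x_i^\top A'b_j>0\text{ for all }i,j\}.
\]
We show that this law gives little mass to every small ball.

Let $I$ be the set of $i$ with $|z_i|<\theta$ or $|x_i|>\sqrt p/\theta$. Given $A$ as in \eqref{eq_typical}, each index belongs to $I$ independently with probability at most $C\theta$. Since $n\leq2p$, a small constant $\theta$ ensures $\#I\leq\delta p/2$ with probability tending to one. Let $\mathcal G$ be the intersection of this event with \eqref{eq_typical}, and fix an outcome in $\mathcal G$.

Let $\mathcal H$ be the space of $H\in\R^{p\times r}$ with $H^\top x_i\in\R u_i$ for all $i$ and $H^\top x_i=0$ for $i\in I$. Its dimension is at least
\[
rp-(r-1)n-\#I\geq\delta p .
\]
Let $H_0$ be a centred Gaussian vector in $\mathcal H$ with covariance $1/p$ times the identity. For $i\notin I$, the variable $u_i^\top H_0^\top x_i$ has variance at most $\theta^{-2}$. By \v Sid\'ak's inequality \cite{sidak}, the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So all these variables lie in $(-\theta,\theta)$ with probability at least $e^{-C_1p}$. For a large constant $C_2$ we have $\PP(\|H_0\|_F>C_2)\leq e^{-C_1p}/2$. Hence the set
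\[
S=\{H\in\mathcal H:\|H\|_F\leq C_2,\ |u_i^\top H^\top x_i|<\theta\text{ for }i\notin I\}
\]
contains $H_0$ with probability at least $e^{-C_1p}/2$. By the volume bound and a maximal packing, for small $\rho$ it contains points $H_1,\dots,H_J$ at mutual distances greater than $2\rho$, with $J\geq C^{-p}\rho^{-\delta p}$.

For $H\in S$, each $(A+H)^\top x_i$ is a positive multiple of $z_i$. Therefore $A+S\subset\mathcal K$. Let $\mathcal K_\rho$ be the intersection of $\mathcal K$ with any ball of radius $\rho$. The sets $(\mathcal K_\rho+A+H_k)/2$ are disjoint, and by convexity they lie in $\mathcal K$. We have $\|(V+V')/2\|_F^2\leq\|V\|_F^2+\|V'\|_F^2$ and $\|A+H_k\|_F\leq C$. So each of these sets has $\mu$-measure at least $2^{-rp}e^{-Cp}\mu(\mathcal K_\rho)$, and
\begin{equation}\label{eq_ball}
\frac{\mu(\mathcal K_\rho)}{\mu(\mathcal K)}\leq\frac{C^p}{J}\leq C^p\rho^{\delta p}.
\end{equation}
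Lemma \ref{le_success} now gives, for a small constant $\rho$ and large $p$,
\[
\PP\big(A\in\mathcal A_\rho(\widehat f)\mid X,B,Y\big)\leq(C/\rho)^{r^2}C^p\rho^{\delta p}\leq e^{-p}.
\]
The left side depends only on $(X,B,Y)$, and we have shown that it is at most $e^{-p}$ whenever $\mathcal G$ occurs. Consequently $\PP(R(\widehat f)\leq\rho)\leq e^{-p}+\PP(\mathcal G^c)\to0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th_lower}(b)]
We count sign patterns, as is done for one-bit sensing in \cite{jacques}. Note that $(p+q)/(nq)\leq2/\min(n,q)$.

Suppose first that $q\leq n$. Fix $X$, and fix $B$ as in \eqref{eq_typical}. As $A$ varies, $Y$ takes at most $(Cq)^{rp}$ values by Lemma \ref{le_facts}(iv), and so does $\widehat f$. Lemma \ref{le_success} and the volume bound give
\[
\PP\big(A\in\mathcal A_\rho(\widehat f)\mid X,B\big)\leq(Cq)^{rp}(C/\rho)^{r^2}(C\rho)^{rp}.
\]
As $q\leq\alpha p$, this tends to zero for $\rho=c/q$ with $c$ small.

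Suppose next that $q>n$. Fix $X$, a matrix $A$ as in \eqref{eq_typical}, and all rows of $B$ but $b_j$. As $b_j$ varies outside a null set, $\widehat f$ takes at most $Cn^{r-1}$ values. For each value, the $\bar b_j$ for which response $j$ has error at most $\rho$ form a set of angular diameter at most $C\rho$, by \eqref{eq_angle}. So response $j$ has error at most $\rho$ with probability at most $C(n\rho)^{r-1}$, which is below $1/8$ for $\rho=c/n$. If $R(\widehat f)\leq\rho/2$, at least half of the responses have error at most $\rho$. By Markov's inequality, this has probability at most $1/4+o(1)$.
\end{proof}

\subsection{Proofs for Theorems \ref{th_gibbs} and \ref{th_missing}}

Both bounds for the pseudo-posterior are trivial if $q\leq r$, so let $d=\min(p,q)>r$. In this subsection $s_1\geq\dots\geq s_d$ denote the singular values of $M$.

\begin{lemma}\label{le_prior}
Let $p,q\leq N$, let $\tau=\exp(-\log^2N)$ and let $N$ be large enough. For any numbers $N^6\geq g_1\geq\dots\geq g_r\geq g_{r+1}=\dots=g_d=0$,
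\[
\pi(s_{r+1}\geq N^{-4})\leq N^C\tau^{(r+1)(r+3)},
\qquad
\pi\Big(\max_k|s_k-g_k|\leq1\Big)\geq N^{-C}\tau^{r(r+2)}.
\]
\end{lemma}

\begin{proof}
The Jacobian of the singular value decomposition is proportional to $\prod_ks_k^{|p-q|}\prod_{k<l}(s_k^2-s_l^2)$. Under $\pi$, the variables $v_k=\tau^2/(\tau^2+s_k^2)$ therefore have the density
\[
\frac1{Z_d(a)}\prod_kv_k^{a-1}(1-v_k)^{b-1}\prod_{k<l}(v_l-v_k),\qquad0<v_1<\dots<v_d<1,
\]
with $a=3/2$ and $b=(|p-q|+1)/2$. Keeping $b$ fixed, call this law $P_{d,a}$ for general $d$ and $a$, and set $Z_0=1$. Selberg's integral \cite{forrester} gives
\[
\frac{Z_{d-1}(a+1)}{Z_d(a)}=
\frac{d\,\Gamma(\frac32)\,\Gamma(a+\frac d2)\,\Gamma(a+b+\frac{d-1}2)}
{\Gamma(a)\,\Gamma(a+\frac12)\,\Gamma(1+\frac d2)\,\Gamma(b+\frac{d-1}2)} .
\]
Hence $Z_{d-k}(a+k)/Z_d(a)$ lies between $N^{-C}$ and $N^C$ when $k\leq d\leq N$ and both $k$ and $a\geq1$ are bounded.

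Let $t\leq1/2$. On $\{v_k\leq t\}$, bound $v_l-v_i$ by $v_l$ if $i\leq k<l$, and by $t$ if $i<l\leq k$. Also $(1-v_i)^{b-1}\leq2$ for $i\leq k$. Integrating, we get
\begin{equation}\label{eq_jacobi}
P_{d,a}(v_k\leq t)\leq2^k\,\frac{Z_{d-k}(a+k)}{Z_d(a)}\,t^{ka+k(k-1)/2}\leq N^Ct^{ka+k(k-1)/2}.
\end{equation}
The first claim is the case $a=3/2$, $k=r+1$, $t=\tau^2N^8$.

For the second claim, restrict to the event where $v_{r+1}\geq\tau$, which implies $s_{r+1}\leq1$, and where
\[
\frac{2(r-k)+1}{2r}\leq s_k-g_k\leq\frac{2(r-k)+2}{2r}\qquad\text{for }k\leq r .
\]
There $v_1,\dots,v_r$ are at most $4r^2\tau^2$. These variables, their gaps and the lengths of their ranges are all at least $N^{-C}\tau^2$. For $k\leq r<l$ we have $v_l-v_k\geq(1-4r^2\tau)v_l$, and for large $N$ we have $(1-4r^2\tau)^{rd}\prod_{k\leq r}(1-v_k)^{b-1}\geq1/2$. The event therefore has probability at least
\[
N^{-C}\,\tau^{r+r(r-1)+2r}\;\frac{Z_{d-r}(r+3/2)}{Z_d(3/2)}\;P_{d-r,\,r+3/2}(v_1\geq\tau).
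\]
The last factor is at least $1/2$ by \eqref{eq_jacobi} with $k=1$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th_gibbs}]
The argument adapts the classical fact that a Bayes factor against the true model has expectation at most one. We allow any list $\mathcal O_1,\dots,\mathcal O_m$ of $m\leq N$ positions that is independent of $(X,M^*)$. The complete case is the list of all positions. For $y\in\{-1,1\}^m$, put
\[
h(M,y)=\sum_{l=1}^m\big(1-y_l(XM)_{\mathcal O_l}\big)_+,\qquad Z(y)=\int N^{-h(M,y)}\,\pi(dM).
\]
Writing $Y$ for the observed signs, we have $\widehat\rho_\lambda(dM)=N^{-h(M,Y)}\pi(dM)/Z(Y)$.

\emph{The numerator.} For every real $t$, we have $N^{-(1-t)_+/2}+N^{-(1+t)_+/2}\leq1+1/N$. This is clear for $|t|\geq1$ and follows by convexity for $|t|\leq1$. Thus $\sum_yN^{-h(M,y)/2}\leq e$ for every $M$. Set $h_0=2(r+1)(r+3)\log N$ and
\[
\mathcal B(y)=\{M:s_{r+1}\geq N^{-4}\text{ or }h(M,y)\geq h_0\}.
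\]
By Lemma \ref{le_prior},
\begin{equation}\label{eq_num}
\sum_y\int_{\mathcal B(y)}N^{-h(M,y)}\pi(dM)\leq e\,\pi(s_{r+1}\geq N^{-4})+eN^{-h_0/2}\leq N^C\tau^{(r+1)(r+3)}.
\end{equation}

\emph{The denominator.} Let $\mathcal E$ be the event
\[
\|M^*\|\leq N,\qquad\max_i|x_i|\leq N^2,\qquad\min_{i,j}|x_i^\top m_j^*|\geq N^{-2}.
\]
Then $\PP(\mathcal E^c)\leq C/N$. For the first two conditions this is Markov's inequality. For the third, Lemma \ref{le_facts}(i) gives $\PP(|x_i^\top m_j^*|<N^{-2})\leq CN^{-2}\,\E|m_j^*|^{-1}\leq CN^{-2}$, as $r\geq2$.

Condition on $X$ and the positions. The law of $M^*$ and the prior are both invariant under orthogonal maps on either side. They can be represented as $U\diag(s^*)V^\top$ and $U\diag(s)V^\top$. Here $U$ and $V$ are independent and uniform among matrices with $d$ orthonormal columns, and they are independent of the singular values.

Fix $s^*$ with $s_1^*\leq N$, and any $s$ with $\max_k|s_k-N^5s_k^*|\leq1$. If $(U,V)$ is such that $\mathcal E$ holds and $Y=y$, then $U\diag(s)V^\top$ has all margins at least $N^3-N^2\geq1$, so its hinge loss at $y$ vanishes. Integrate over $(U,V)$, over $s$ using Lemma \ref{le_prior}, and then over $s^*$. This gives, for every $y$,
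\begin{equation}\label{eq_den}
Z(y)\geq N^{-C}\tau^{r(r+2)}\,\PP(\mathcal E,\,Y=y\mid X,\mathcal O).
\end{equation}

\emph{Conclusion.} By \eqref{eq_num} and \eqref{eq_den},
\[
\E\big[\widehat\rho_\lambda(\mathcal B(Y))\,\mathbf 1_{\mathcal E}\big]\leq N^C\tau^{2r+3}\leq N^{-2}.
\]
So, with probability at least $1-C/N$, the event $\mathcal E$ holds and $\widehat\rho_\lambda(\mathcal B(Y))\leq1/N$.

Take $M\notin\mathcal B(Y)$. Form $M^\circ$ from its best rank-$r$ approximation by setting column $j$ to zero whenever $|m_j|<N^{-2}/2$. The zero columns have error one, and the others make an angle of at most $CN^{-2}$ with the corresponding $m_j$. Hence
\begin{equation}\label{eq_trunc}
R(M)\leq R(M^\circ)+CN^{-2}.
\end{equation}
If $M$ has margin at least $1/2$ at an observed position $(i,j)$, then $|m_j|\geq N^{-2}/2$ and $|x_i^\top(m_j-m_j^\circ)|\leq N^{-2}$, so $M^\circ$ is correct there. Therefore $M^\circ$ makes at most $2h_0$ observed mistakes. In the complete case, $R_n(M^\circ)\leq2h_0/N\leq C\Delta$. Theorem \ref{th_upper} and \eqref{eq_trunc} give $R(M)\leq C\Delta$ for all $M\notin\mathcal B(Y)$, and the result follows.
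\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th_missing}]
Condition on $(X,M^*)$. For $M$ of rank at most $r$, the entries of $XM$ are quadratic polynomials in $r(p+q)$ variables. They have at most $\exp(C(p+q)\log N)$ sign patterns, by Lemma \ref{le_facts}(iv).

(a) For fixed $M$, the difference between the zero-one losses of $M$ and $M^*$ on one observation is bounded by one. It has mean at least $(1-2\xi)R_n(M)$ and second moment at most $R_n(M)$. By Bernstein's inequality, $M$ makes no more observed mistakes than $M^*$ with probability at most $\exp(-cmR_n(M))$. A union bound over sign patterns gives $R_n(\widehat M)\leq C(p+q)\log N/m$ with probability at least $1-\epsilon/2$. Now apply Theorem \ref{th_upper}.

(b) By Chernoff's inequality and the same union bound, with probability at least $1-\epsilon/3$, every matrix of rank at most $r$ with at most $2h_0$ observed mistakes has $R_n\leq C(p+q)\log N/m$. This applies to the matrices $M^\circ$ of the preceding proof, and we conclude as there.
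\end{proof}

\subsection{Proofs for Propositions \ref{pr_poly} and \ref{pr_noise}}

\begin{proof}[\bf Proof of Proposition \ref{pr_poly}]
Condition on an $A$ with singular values in $[1/2,2]$. Each of the finitely many estimates below fails with probability at most a small multiple of $\epsilon$, provided its constant is chosen suitably.

Let $U$ have rows $u_i$. The arcsine identity for Gaussian signs gives $\E[Y_{ij}Y_{i'j}\mid X]=\frac2\pi\arcsin(u_i^\top u_{i'})$. Hence $\E\|G-UU^\top\|_F^2\leq Cn^2/q$. Also $\|\widehat U\widehat U^\top-UU^\top\|_F\leq2\|G-UU^\top\|_F$, and $U^\top U\succeq cnI_r$ by the law of large numbers. By \cite[Lemma 5.4]{tu}, some orthogonal $O$ satisfies
\begin{equation}\label{eq_procrustes}
\sum_i|\widehat u_i-O^\top u_i|^2\leq\frac{\|\widehat U\widehat U^\top-UU^\top\|_F^2}{2(\sqrt2-1)\lambda_{\min}(U^\top U)}\leq\frac{Cn}q .
\end{equation}
Moreover $|\bar u_i-O^\top u_i|\leq2|\widehat u_i-O^\top u_i|$.

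In Step 2, try $H=aAO$ and $t_i=\max(1,a|z_i|)$, with $a=q^{1/6}$. By the Cauchy--Schwarz and Markov inequalities, the objective is at most
\[
a\sum_i|z_i|\,|\bar u_i-O^\top u_i|+\#\{i:|z_i|<1/a\}\leq Cn(aq^{-1/2}+a^{-2})\leq Cnq^{-1/3}.
\]
Give the zero vector angle $\pi$ with every vector. Since $\widehat t_i\geq1$, we have $\angle(\widehat H^\top x_i,\bar u_i)\leq\pi|\widehat H^\top x_i-\widehat t_i\bar u_i|$. It follows that
\[
\frac1n\sum_i\angle(O\widehat H^\top x_i,z_i)\leq Cq^{-1/3}.
\]
By Lemma \ref{le_facts}(iii), uniformly in $y,z\in\R^r$, the fraction of $j$ with $(b_j^\top y)(b_j^\top z)\leq0$ is at most $\angle(y,z)+C\log(2q)/q$. Thus $R_n(\widehat HO^\top B^\top)\leq Cq^{-1/3}$. Step 3 returns a matrix of rank at most $r$ whose training error is no larger, and Theorem \ref{th_upper} applies.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{pr_noise}]
Let $n\geq(1+\delta)p$ and run Step 1. For $i\neq i'$, the arcsine identity holds with $\widetilde u_i=z_i/\sqrt{|z_i|^2+\nu^2}$ in place of $u_i$. The diagonal of $G$ adds at most $n$ to the squared error. As in \eqref{eq_procrustes}, some orthogonal $O$ satisfies
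\[
\frac1n\sum_i|\widehat u_i-O^\top\widetilde u_i|^2=O_P(1/q+1/n).
\]
The map $\psi(u)=u/\sqrt{1-|u|^2}$ sends $O^\top\widetilde u_i$ to $O^\top z_i/\nu$. Put $T=\min(n,q)^{1/12}$. Let $\psi_T$ be projection onto the ball of radius $T/\sqrt{1+T^2}$, followed by $\psi$. This map is $(1+T^2)^{3/2}$-Lipschitz, and it sends $O^\top\widetilde u_i$ to $O^\top z_i/\nu$ clipped at length $T$. Hence $n^{-1}\sum_i|\psi_T(\widehat u_i)-O^\top z_i/\nu|^2\to0$ in probability.

Let $\widehat H$ be the least squares coefficient of the $\psi_T(\widehat u_i)$ on the $x_i$. Then $\|X(\widehat H-AO/\nu)\|_F=o_P(\sqrt n)$. The least singular value of $X$ exceeds $\sqrt n-\sqrt p-t$ with probability at least $1-e^{-t^2/2}$ \cite{davidson}. So $\|\widehat H-AO/\nu\|_F=o_P(1)$.

Put $\widehat b_j=n^{-1}\sum_iY_{ij}\widehat H^\top x_i$ and $\widehat m_j=\widehat H\widehat b_j$. With $\Sigma=A^\top A$, which tends to $I_r$, the law of large numbers gives
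\[
\nu O\widehat b_1=\frac1n\sum_iY_{i1}z_i+o_P(1)=\sqrt{\frac2\pi}\,\frac{\Sigma b_1}{\sqrt{b_1^\top\Sigma b_1+\nu^2}}+o_P(1).
\]
Thus $\angle(\widehat m_1,m_1^*)\to0$ in probability. The responses are exchangeable, so \eqref{eq_angle} gives $\E R(\widehat M)\to0$.

If $n\leq(1-\delta)p$, the projection of the columns of $A$ onto $\ker X$ is, given $(X,B,Y)$, still Gaussian with covariance $1/p$ times the identity, in dimension at least $\delta p$. By the volume bound, every ball of small radius $\rho$ has conditional probability at most $C^p\rho^{\delta p}$, as in \eqref{eq_ball}. We conclude with Lemma \ref{le_success}, as for Theorem \ref{th_lower}(a).
\end{proof}

\end{document}
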